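\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\tilde\lambda}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Implicit Bias in Leaky ReLU Networks\\ Trained on More Samples than Dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $d$ far exceeds the sample size $n$, gradient flow on a two-layer leaky ReLU network finds the global max-margin solution, which has rank at most two and a linear decision boundary. We determine which of these properties survive when $n\gg d$. For Gaussian inputs with $d\le n\le\tilde O(d^2)$ and a random initialization that is not too small, we prove that gradient flow fits every labeling and converges in direction to a network with normalized margin $\tilde\Omega(\sqrt{d/n})$. For noisy labels this is the global optimum over networks of all widths, up to a factor polylogarithmic in $n/d$. With the exponential loss, the nearly minimal width $\tilde O(n/d)$ suffices. For noiseless halfspace labels the optimal margin is $\tilde\Theta((d/n)^{1/3})$, and gradient flow again attains it up to such a factor. Margin maximization therefore survives approximately, but the bias towards low rank does not. The limit has rank $\tilde\Omega(n/d)$ for noisy labels. For halfspace labels, which a rank-one network can fit, it has rank $\tilde\Omega((n/d)^{2/3})$ and, once $n/d$ exceeds a constant, a nonlinear decision boundary. The main tool is a gradient lower bound on a ball whose radius is nearly the norm of the initialization.
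\end{abstract}

\section{Introduction}

Gradient flow on a homogeneous network that has fit its training data converges in direction to a Karush--Kuhn--Tucker (KKT) point of a margin-maximization problem \cite{LL20,JT20}. This problem is not convex, and a KKT point need not be even locally optimal \cite{VSS22}. Two basic questions are thus left open. How large is the margin of the trained network compared with the best possible one? And is the trained network simple, for instance of low rank?

Frei, Vardi, Bartlett, Srebro and Hu \cite{FVBSH23} answered both questions for two-layer leaky ReLU networks on nearly orthogonal data, such as $n$ Gaussian points in dimension $d=\tilde\Omega(n^2)$. There the limit is the global optimum, its rank is at most two, and its decision boundary is linear. They asked whether the low-rank bias persists for data that are not high-dimensional. Their analysis does not reach the regime $n\gg d$, where the samples are linearly dependent and most labelings are not linearly separable.

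In this work we address both questions for Gaussian inputs with $d\le n\le \tilde O(d^2)$. We study plain gradient flow from a random initialization, with the second layer either fixed or trained. Our first result is that gradient flow is an approximate \emph{global} margin maximizer. It fits all $2^n$ labelings, and the margin of its limit is at least $\sqrt{d/n}$ divided by a polylogarithm of $n/d$. If the labels contain a constant amount of noise, no network of any width has margin above $C\sqrt{d/n}$. If the labels are given by a halfspace, both bounds hold with $(d/n)^{1/3}$ in place of $\sqrt{d/n}$. For random labels, the best previous finite-width guarantee that we know of \cite{Tel22} falls short of the optimum by a factor of order $\sqrt n$.

Our second result gives a negative answer to the question of \cite{FVBSH23}. Every network of nearly optimal margin, and hence the limit of gradient flow, has rank $\tilde\Omega(n/d)$ for noisy labels and $\tilde\Omega((n/d)^{2/3})$ for halfspace labels. These bounds are robust: an inverse-polylogarithmic fraction of the Frobenius norm lies beyond that many singular values.

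The main step is to show that the gradient of the margin stays large until the weights have moved by an inverse-polylogarithmic fraction of their initial norm. Over this distance the Jacobian of the network can change by much more than its smallest singular value, so the usual perturbation argument does not apply. We show instead that each weighted gradient changes by a small matrix, plus a matrix of low rank, plus terms that can be projected away, and that no such change can make it small.

\subsection*{Related work}

\paragraph{Implicit bias in neural networks.}
At finite width, global margin maximization is known under strong geometric conditions that imply linear separability: orthogonally separable data \cite{PL21}, separable data closed under negation \cite{LLWA21}, and nearly orthogonal data \cite{FVBSH23}. Lyu et al.\ \cite{LLWA21} pose the non-separable case as an open direction. Chizat and Bach \cite{CB20} treat general data at infinite width, under assumptions on the convergence of the dynamics. Sarussi et al.\ \cite{SBG21} derive a linear decision boundary from an assumed agreement between neurons. Timor et al.\ \cite{TVS23} show that gradient flow can fail to minimize rank on regression problems with two samples.

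The work closest to our first result is that of Telgarsky \cite{Tel22}. For ReLU networks and general data with neural tangent margin $\gamma_{\rm ntk}$, he shows that width $\tilde O(\gamma_{\rm ntk}^{-2})$ gives a limiting margin of order at least $\gamma_{\rm ntk}^2$. For unit-norm inputs with random labels, $\gamma_{\rm ntk}=O(n^{-1/2})$. His guarantee is then $O(1/n)$, while ours is $\tilde\Omega(n^{-1/2})$ in the same units. We take from him the plan of following the smoothed margin until the flow leaves a ball, and then applying the monotonicity of \cite{LL20}. His ball has relative radius of order $\gamma_{\rm ntk}$, and enlarging it is our main task.

\paragraph{Neural network optimization.}
Daniely \cite{Dan20} and Montanari and Zhong \cite{MZ22} prove memorization with $\tilde O(n/d)$ neurons, using one gradient step and the linearized network respectively. Bubeck et al.\ \cite{BELM20} achieve approximate memorization with nearly optimal width and weight by a purpose-built algorithm. Our upper bound on the margin for noisy labels is essentially their lower bound on the weight. None of these works concerns the limit of gradient flow. For the squared loss, Montanari and Urbani \cite{MU25} use methods of statistical physics to predict that gradient flow interpolates noise once its total weight is of order $\sqrt{n/d}$. The same methods give fractional learning exponents for nonlinear kernel machines trained on a linear rule \cite{DOS99}.

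\paragraph{Training on high-dimensional data.}
Kou et al.\ \cite{KCG23} extend the stable-rank bounds of \cite{FVBSH23} to gradient descent with non-smooth activations. Karhadkar et al.\ \cite{KGMMN24} prove approximate margin maximization for the hinge loss when $d=\Omega(n)$. Recent analyses of ReLU regression also assume high-dimensional \cite{LWTM26} or orthogonal \cite{TBLEL26} inputs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|v\|$ and $\|v\|_1$ for the Euclidean and $\ell_1$ norms, and $v_I$ for $v$ with the coordinates outside $I$ set to zero. A matrix $W$ has spectral norm $\|W\|_2$, Frobenius norm $\|W\|_F$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its Frobenius distance from the matrices of rank at most $r$ is
\[
\tail_r(W):=\Big(\sum_{i>r}\sigma_i(W)^2\Big)^{1/2}.
\]
A tilde in $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors.

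\paragraph{Neural networks.}
Fix $\gamma\in(0,1)$ and let $\phi(z)=\max\{z,\gamma z\}$, with the convention $\phi'(0)=\gamma$. For $a\in\R^m$ and $W\in\R^{m\times d}$ with rows $w_j$, the network and its normalized margin are
\[
f(x)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x}),\qquad \mu(a,W)=\frac{\min_i y_if(x_i)}{\|a\|\,\|W\|_F}.
\]
Let $\mu^*$ be the supremum of $\mu$ over networks of all widths. A \emph{pattern} of $W$ is a matrix $S\in[\gamma,1]^{n\times m}$ with $s_{ij}=\phi'(\ip{w_j}{x_i})$ whenever $\ip{w_j}{x_i}\ne0$. We denote its rows by $s_i$, and for $\lambda\in\R^n$ we put
\[
M(\lambda,S):=\sum_{i=1}^n\lambda_is_ix_i^\top\in\R^{m\times d}.
\]
Thus $\diag(a)M(\lambda,S)$ is the weighted gradient $\sum_i\lambda_i\nabla_Wf(x_i)$, with an arbitrary choice of subgradients.

\paragraph{Data.}
The inputs $x_1,\dots,x_n$ are i.i.d.\ $\mathsf N(0,I_d)$. Besides arbitrary labels $y\in\{\pm1\}^n$, we consider two models, each with its own scale $\rho$.
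\begin{itemize}
\item \emph{Noisy labels.} The pairs $(x_i,y_i)$ are i.i.d., and $\Pr(y=1\mid x)$ is any function with values in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2]$. Here $\rho:=(d/n)^{1/2}$.
\item \emph{Halfspace labels.} $y_i=\sign\ip{w_\star}{x_i}$ for a fixed unit vector $w_\star$. Here $\rho:=(d/n)^{1/3}$.
\end{itemize}

\paragraph{Gradient flow.}
Let $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$, and let $\hat L(\theta)=\frac1n\sum_i\ell(y_if(x_i))$. Gradient flow is any locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\hat L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. Independently of the inputs and of each other, we draw $w_j(0)\sim\mathsf N(0,\frac{\omega^2}dI_d)$ and $a_j(0)$ uniform on $\{\pm A/\sqrt m\}$. We allow two modes of training.
\begin{itemize}
\item The second layer is fixed, as in \cite{FVBSH23}. Then $\theta=W$ and $A=1$.
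\item Both layers are trained from a balanced scale. Then $\theta=(a,W)$ and $A=\omega\sqrt m$.
\end{itemize}
The network is homogeneous in $\theta$, of degree $p=1$ in the first mode and $p=2$ in the second.

\paragraph{Constants and assumptions.}
The letters $c,C$ denote positive constants that depend only on $\gamma,\eta$ and may change from line to line. We set
\[
\Lambda:=K\log(en/d),
\]
where $K=K(\gamma,\eta)$ is sufficiently large. The constants $c,C$ do not depend on $K$. Let $\kappa=\log n$ for the exponential loss and $\kappa=n\log n$ for the logistic loss. Our assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $d\le n\le d^2/\Lambda^{20}$.
\item\label{A2} $m\cdot\min\{1,A^2\omega^2\}\ge\Lambda^{16}\kappa^2\,n/d$.
\end{enumerate}
Assumption \ref{A2} holds at any fixed scale $\omega$ if the network is wide enough. At the standard scale $A\omega=1$ it asks for width $\tilde\Omega(n/d)$ with the exponential loss, and $\tilde\Omega(n^3/d)$ with the logistic loss. There is no upper bound on $m$ or $\omega$.

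\section{Asymptotic Analysis of the Implicit Bias}\label{sec:asym}

The existence of a limit will come from the following result.

\begin{theorem}[\cite{LL20,JT20}]\label{thm:kkt}
In either mode of training, suppose that $\hat L(\theta(t_0))<\log(2)/n$ for some $t_0$. Then $\hat L(\theta(t))\to0$, and $\theta(t)/\|\theta(t)\|$ converges to a positive multiple of a KKT point of the problem of minimizing $\|\theta\|^2/2$ subject to $y_if(x_i)\ge1$ for all $i$.
\end{theorem}

We call the network with these limiting parameters the \emph{limit network}, and denote its normalized margin by $\mu_\infty$. Theorem~\ref{thm:kkt} says neither when its hypothesis holds nor how large $\mu_\infty$ is. Our main theorem supplies both.

\begin{theorem}\label{thm:margin}
Assume \ref{A1} and \ref{A2}. With probability at least $1-1/n$, the following hold simultaneously for all labelings $y\in\{\pm1\}^n$ and all gradient flow trajectories.
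\begin{enumerate}
\item The loss tends to zero, and the flow converges in direction to a KKT point.
\item $\mu_\infty\ge\Lambda^{-8}(d/n)^{1/2}$.
\item If $y$ is the halfspace labeling given by $w_\star$, then $\mu_\infty\ge\Lambda^{-8}(d/n)^{1/3}$.
\end{enumerate}
\end{theorem}

We outline the proof in Section~\ref{sec:nonasym} and complete it in Appendix~\ref{app:margin}. The next theorem shows that these margins are nearly optimal, and describes every network that attains them.

\begin{theorem}\label{thm:structure}
Assume \ref{A1}, consider noisy labels or halfspace labels, and let $r:=\lfloor\rho^{-2}\Lambda^{-11}\rfloor$. With probability at least $1-1/n$ we have $\mu^*\le C\rho$, and every network of any width with $\mu(a,W)\ge\Lambda^{-8}\rho$ has the following properties.
\begin{enumerate}
\item $\tail_r(W)\ge\Lambda^{-14}\|W\|_F$. In particular, $\rank(W)>r$.
\item If $r\ge1$, there is no unit vector $z$ such that $\sign f(x)=\sign\ip zx$ for all $x$.
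\item For halfspace labels, the test error is at most $\Lambda^9(d/n)^{1/6}$.
\item For halfspace labels with $\rho\le\Lambda^{-17}$, the stable rank $\|W\|_F^2/\|W\|_2^2$ is at most $\Lambda^{51}$.
\end{enumerate}
\end{theorem}

Both $\rho$ and $\Lambda$ depend on $n$ and $d$ only through $n/d$. Hence the side conditions in items 2 and 4 hold as soon as $n/d$ exceeds a constant.

The proof appears in Appendix~\ref{app:structure}. Its idea is that fitting $N$ random signs with margin one requires squared norm of order $N/d$, spread over about $N/d$ directions. Noisy labels contain $\Omega(n)$ random signs. Halfspace labels also contain random signs, because a network of norm $B$ cannot distinguish a point within distance $1/(2B)$ of the separating hyperplane from its projection onto that hyperplane. There are about $n/B$ such points, so $B^2\gtrsim n/(Bd)$. This explains the exponent $1/3$.

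The two theorems combine as follows.

\begin{corollary}\label{cor:main}
Assume \ref{A1} and \ref{A2}, and consider noisy labels or halfspace labels. With probability at least $1-2/n$, gradient flow drives the loss to zero, its limit network satisfies
\[
\Lambda^{-8}\rho\le\mu_\infty\le\mu^*\le C\rho,
\]
and this network has properties 1--4 of Theorem~\ref{thm:structure}.
\end{corollary}

\section{Non-Asymptotic Analysis of the Implicit Bias}\label{sec:nonasym}

The normalized margin is a ratio whose denominator includes the initial weights. To make it large, the flow must keep making progress until it has moved by almost the size of these weights. We therefore work on the ball
\[
\mathcal B:=\{\theta:\|\theta-\theta(0)\|\le R\},\qquad R:=\Lambda^{-7}\omega\sqrt m,
\]
where $\|\theta(0)\|$ is of order $\omega\sqrt m$.

\begin{theorem}\label{thm:gradient}
Assume \ref{A1} and $m\ge\Lambda^5n/d$. With probability at least $1-C/n^2$, the following holds for every $\theta\in\mathcal B$, every pattern $S$ of its first layer, and every $\lambda\in\R^n$. If a nonempty set $I\subseteq[n]$ satisfies $\|\lambda_I\|_1\ge\frac12\|\lambda\|_1$, then
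\[
\|\diag(a)M(\lambda,S)\|_F\ \ge\ cA\,\|\lambda\|_1\min\big\{1,\sqrt{d/|I|}\big\}.
\]
\end{theorem}

Taking $I=[n]$ shows that the smoothed margin grows by $cA\sqrt{d/n}$ per unit of path length inside $\mathcal B$. The flow leaves $\mathcal B$ in finite time, and by then its normalized margin is at least $c\Lambda^{-7}\sqrt{d/n}$. Monotonicity preserves this bound afterwards. For halfspace labels we take $I$ to be the set of points near the separating hyperplane.

A bound on the change of the Jacobian in operator norm cannot prove Theorem~\ref{thm:gradient}. For $\lambda=n^{-1/2}(1,\dots,1)$, the expected $j$th row of $M$ is a constant multiple of $\sqrt n\,w_j/\|w_j\|$. Rotating $w_j$ by an angle $\varepsilon$ changes this row by order $\varepsilon\sqrt n$, whereas the lower bound to be preserved has order $\sqrt d$. Such an argument stops at $\varepsilon\approx\sqrt{d/n}$.

The full proof is in Appendix~\ref{app:gradient}. We split the neurons into groups of size $k\approx\Lambda^4n/d$. A group has $kd\gg n$ weights, which pays for a union bound over $\lambda$. Since $k\ll d$, most directions of the inputs are independent of the group's activations. We compare the gradient at $W$ with the gradient at a fixed reference matrix $V$, which has order $k$ large singular values. Orthogonally to the rows of $W$ and $V$, the difference is a conditionally Gaussian matrix whose covariance has small trace. After we discard a few eigendirections, it is small with a probability high enough for a union bound over all $W$.

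It remains to project away the rows of $W$. This step is delicate, because training moves $W$ in the direction of the gradient, so the projection could remove the very term that we want to keep. We avoid this by placing $V$ \emph{away} from the initialization, at a distance that is small but much larger than the displacement of a typical neuron. Then $W-V$ points in almost the same direction for all $W$ under consideration, and the subspace to be removed is almost independent of $W$.

\section{Implications of the Implicit Bias}

The limit in \cite{FVBSH23} has rank at most two for every initialization, including ours. Corollary~\ref{cor:main} shows that the same training procedure gives a rank that grows polynomially in $n/d$. For noisy labels the lower bound reaches $\tilde\Omega(d)$ at the upper end of \ref{A1}. It is tight up to logarithms over the widths that we allow, since $\rank(W)\le m$ and $m=\tilde O(n/d)$ is permitted. By Theorem~\ref{thm:structure}, any algorithm that attains a comparable margin must also produce high rank. So a large margin and a low rank, which go together on nearly orthogonal data, are incompatible when $n\gg d$.

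Halfspace labels show that neither noise nor a complicated target is needed for this. The data are linearly separable, and the distribution is invariant under $(x,y)\mapsto(-x,-y)$. If the \emph{sample} had this symmetry, the max-margin network would be linear \cite{LLWA21}. On an i.i.d.\ sample with $n/d$ large, both the max-margin network and the limit network have nonlinear decision boundaries. The limit network nevertheless has vanishing test error as $n/d\to\infty$, however wide it is.

This example also calls for care in using the stable rank as a measure of simplicity. The stable rank of the limit is polylogarithmic in $n/d$. Yet approximating its first layer to a relative error below $\Lambda^{-14}$ requires rank $\tilde\Omega((n/d)^{2/3})$.

\section{Conclusion}

For Gaussian inputs with $d\le n\le\tilde O(d^2)$, and for noisy or halfspace labels, gradient flow on two-layer leaky ReLU networks maximizes the margin globally up to a polylogarithmic factor. In doing so it loses the low rank and the linear decision boundary that it has on nearly orthogonal data.

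We have not tried to optimize the powers of $\Lambda$, and we do not know whether a constant factor is attainable. The proof does not cover vanishing initialization, discrete steps, non-Gaussian inputs or $n\gg d^2$. It also does not cover the ReLU. We use $\gamma>0$ to handle weights $\lambda$ that concentrate on a few samples, and for the ReLU such samples could be inactive for every neuron.

\appendix

\section{Preliminaries on Concentration}\label{app:prelim}

By \ref{A1} we have $K\le\Lambda\le d^{1/20}$ and $n\le d^2$. Call an event \emph{likely} if its probability is at least $1-C/n^2$. Any failure probability of the form $C\exp(-cd/\Lambda^{12})$ is small enough for this. We will use that $en/d=e^{\Lambda/K}$, and that for $d/\Lambda^6\le q\le n$,
\begin{equation}\label{eq:subsets}
\#\{T\subseteq[n]:|T|\le q\}\le(en/q)^q\le e^{q\Lambda/1000}.
\end{equation}
We also use the following standard facts \cite{BLM13,Ver18}.
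\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A 1-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $t$ in a given direction with probability at most $e^{-t^2/2}$.
\item\label{F2} The singular values of a $q\times q'$ standard Gaussian matrix, $q\ge q'$, are within $\sqrt{q'}+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.
\item\label{F3} A convex 1-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$.
\item\label{F4} For $\delta\le1$, any subset of the unit ball of a $q$-dimensional normed space contains a $\delta$-net of itself with at most $(3/\delta)^q$ points.
\item\label{F5} A binomial variable with mean at most $q$ is at least $3q$ with probability at most $e^{-q}$. One with mean at least $q$ is below $q/2$ with probability at most $e^{-q/8}$.
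\end{enumerate}
Let $X$ be the matrix with rows $x_i$, and let $X_T$ consist of the rows indexed by $T$.

\begin{lemma}\label{lem:data}
The following statements are likely.
\begin{enumerate}[label=(\alph*)]
\item $\|X\|_2^2\le Cn$. Moreover, $\|X_T\|_2^2\le Cd$ whenever $|T|\le d/\Lambda$, and $\|X_T\|_2^2\le C\Lambda d$ whenever $|T|\le9d$.
\item For all $v\in\R^n$, we have $\|v\|\le2\|X^\top v\|/\sqrt d+C\sqrt{\Lambda/d}\,\|v\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \ref{F2} with $t^2=2d+4|T|\log(en/|T|)$. A union bound gives $\|X_T\|_2^2\le C(d+|T|\log(en/|T|))$ for all nonempty $T$, which implies (a).

For (b) we use the block argument of \cite{CRT06}. Let $q=\lfloor d/\Lambda\rfloor$. By \eqref{eq:subsets} and \ref{F2} with $t=\sqrt d/4$, it is likely that $\frac12\sqrt d\|v\|\le\|X^\top v\|\le2\sqrt d\|v\|$ for all $q$-sparse $v$. Split a general $v$ into blocks $v^0,v^1,\dots$ of $q$ coordinates, in decreasing order of magnitude. Then $\sum_{l\ge1}\|v^l\|\le\|v\|_1/\sqrt q$. Hence $\frac12\sqrt d\|v^0\|\le\|X^\top v\|+2\sqrt{d/q}\,\|v\|_1$, and (b) follows.
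\end{proof}

\section{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

Let $k$ be a multiple of 16 in $[\Lambda^4n/d,\,2\Lambda^4n/d]$, and set
\[
b=\lfloor d/(4\Lambda^3)\rfloor,\qquad\beta=\Lambda^{-5},\qquad\varepsilon=\Lambda^{-6}.
\]
Then $\Lambda^4\le k\le2d/\Lambda^{16}$ and $kd\ge\Lambda^4n$. Call $\lambda\in\R^n$ \emph{flat} if $\|\lambda\|=1$ and $\max_i\lambda_i^2\le1/b$. Treating flat and nearly sparse vectors separately is a familiar device in random matrix theory \cite{RV08}. The core of the proof is the following statement about one group of $k$ neurons.

\begin{proposition}\label{prop:group}
Fix $U\in\R^{k\times d}$ with orthonormal rows $u_j$, and let $\mathcal W=\{W\in\R^{k\times d}:\max_j\|w_j-u_j\|\le\varepsilon\}$. It is likely that
\[
\tail_{k/8}(M(\lambda,S))\ge c\sqrt{kd}
\]
for all $W\in\mathcal W$, all patterns $S$ of $W$, all $H\subseteq[n]$ with $|H|\le d/\Lambda^2$, and all $\lambda\in\R^n$ such that $\lambda_{H^c}$ is flat.
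\end{proposition}

Sections~\ref{sec:ref}--\ref{sec:assemble} prove the proposition, and Section~\ref{sec:groups} deduces the theorem. The letter $H$ always denotes a set of at most $d/\Lambda^2$ indices. Deterministic estimates are made on the event of Lemma~\ref{lem:data}. Probabilities are computed without conditioning on that event.

\subsection{The reference pattern}\label{sec:ref}

Choose $\Xi\in\R^{k\times d}$ whose rows are orthonormal and orthogonal to those of $U$. Define
\[
V=\sqrt{1-\beta^2}\,U-\beta\Xi,\qquad Z=\beta U+\sqrt{1-\beta^2}\,\Xi .
\]
The $2k$ rows of $V$ and $Z$ are orthonormal, and
\begin{equation}\label{eq:U}
U=\sqrt{1-\beta^2}\,V+\beta Z.
\end{equation}
Every $W\in\mathcal W$ satisfies $\|w_j-v_j\|\le3\beta$. Let $S^0$ be the pattern $s^0_{ij}=\phi'(\ip{v_j}{x_i})$. Its entries are independent and uniform on $\{\gamma,1\}$.

\begin{lemma}\label{lem:flips}
It is likely that $\sum_i\lambda_i^2\|s_i-s_i^0\|^2\le4k/\Lambda^2$ for all flat $\lambda$, all $W\in\mathcal W$ and all patterns $S$ of $W$.
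\end{lemma}
\begin{proof}
We have $|s_{ij}-s_{ij}^0|\le1$. If $s_{ij}\ne s^0_{ij}$, then $|\ip{v_j}{x_i}|\le|\ip{w_j-v_j}{x_i}|$. So either $|\ip{v_j}{x_i}|\le\Lambda^{-2}$ or $|\ip{w_j-v_j}{x_i}|>\Lambda^{-2}$.

Let $N_i$ count the indices $j$ of the first kind. For a fixed set $T$ of size $b$, the sum $\sum_{i\in T}N_i$ is binomial with mean at most $bk/\Lambda^2$. Since $bk/\Lambda^2\ge b\Lambda^2$, \ref{F5} and \eqref{eq:subsets} make it likely that all these sums are at most $3bk/\Lambda^2$. For flat $\lambda$, the vector $(\lambda_i^2)_i$ is a convex combination of uniform distributions on sets of size $b$. Hence $\sum_i\lambda_i^2N_i\le3k/\Lambda^2$.

Suppose that for some $j$ there were $\lceil b/\Lambda^2\rceil$ indices $i$ of the second kind. Lemma~\ref{lem:data}(a) would give $b/\Lambda^6\le C\beta^2d$, and so $d/\Lambda^9\le Cd/\Lambda^{10}$. This is false for large $K$. Thus for each $j$ the indices of the second kind have total weight $\sum\lambda_i^2\le\Lambda^{-2}$. Summing over $j$ completes the proof.
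\end{proof}

\begin{lemma}\label{lem:cov}
There is $c_0=c_0(\gamma)>0$ such that the following is likely. For every flat $\lambda$, the matrix $\Sigma_\lambda=\sum_i\lambda_i^2s_i^0(s_i^0)^\top$ has at least $k/2$ eigenvalues that are at least $c_0^2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be an orthogonal projection of rank $k/2$ in $\R^k$. Then $\E\|\Pi s_i^0\|^2\ge(1-\gamma)^2k/8$. By \ref{F3}, $\|\Pi s_i^0\|$ has bounded variance and subgaussian tails. So for a suitable $c_0\le1$ we have $\Pr(\|\Pi s_i^0\|\le2c_0\sqrt k)\le e^{-ck}$.

Take a $c_0$-net of these projections in spectral norm, of size $e^{Ck^2}$. The probability that some element of the net satisfies $\|\Pi s_i^0\|\le2c_0\sqrt k$ for at least $b/2$ indices $i$ is at most
\[
\exp(Ck^2+b\Lambda-ckb/2)\le e^{-b},
\]
because $\Lambda^4\le k\le Cb/\Lambda^{13}$. Outside this event, since $\|s_i^0\|\le\sqrt k$, every $\Pi$ satisfies $\|\Pi s_i^0\|\ge c_0\sqrt k$ for all but $b/2$ indices. The exceptions have weight at most $1/2$, so $\tr(\Pi\Sigma_\lambda)\ge c_0^2k/2$. Now let $\Pi$ project onto the bottom $k/2$ eigenvectors of $\Sigma_\lambda$. Their eigenvalues average at least $c_0^2$, so the top $k/2$ eigenvalues are all at least $c_0^2$.
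\end{proof}

\subsection{Discretization}

Let $\delta=e^{-\Lambda}$. For each $j$, fix a $\delta^2$-net of $\{w:\|w-u_j\|\le\varepsilon\}$ of size at most $e^{3\Lambda d}$. Let $\mathcal N\subseteq\mathcal W$ be the product of these nets. For each $H$, fix a $\delta$-net of the flat vectors that vanish on $H$. Let $\mathcal P$ be the set of resulting pairs $(H,\tl)$. These sets are deterministic, and
\[
|\mathcal N|\le e^{3\Lambda kd},\qquad|\mathcal P|\le e^{2\Lambda n}.
\]
For $\tilde W\in\mathcal N$ we write $\tilde S$ for the pattern $\tilde s_{ij}=\phi'(\ip{\tilde w_j}{x_i})$.

\begin{lemma}\label{lem:net}
It is likely that for all $W,S,H,\lambda$ as in Proposition~\ref{prop:group}, there are $\tilde W\in\mathcal N$ and $(H,\tl)\in\mathcal P$ with
\[
\|M(\lambda_{H^c},S)-M(\tl,\tilde S)\|_F^2\le Ckd/\Lambda.
\]
\end{lemma}
\begin{proof}
For a fixed net point $\tilde w_j$ we have $\Pr(|\ip{\tilde w_j}{x_i}|\le\delta)\le\delta$. The probability that this happens for $8d$ or more indices $i$ is at most $(en\delta/8d)^{8d}\le e^{-4\Lambda d}$. So it is likely that none of the at most $ke^{3\Lambda d}$ net points has $8d$ such indices.

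Choose nearest net points $\tilde w_j$ and $\tl$. At most $\|X\|_2^2\delta^2\le d$ indices satisfy $|\ip{w_j-\tilde w_j}{x_i}|>\delta$. Hence the $j$th columns of $S$ and $\tilde S$ differ in at most $9d$ entries. Applying Lemma~\ref{lem:data}(a) to each row, and then Lemma~\ref{lem:flips} to both $S$ and $\tilde S$, we get
\[
\|M(\tl,S)-M(\tl,\tilde S)\|_F^2\le C\Lambda d\sum_i\tl_i^2\|s_i-\tilde s_i\|^2\le Ckd/\Lambda.
\]
Finally, $\|M(\lambda_{H^c}-\tl,S)\|_F^2\le k\|X\|_2^2\delta^2\le kd/\Lambda$.
\end{proof}

\subsection{Upper bound for the perturbation}

For $\tilde W\in\mathcal N$ and $(H,\tl)\in\mathcal P$, let $D=M(\tl,\tilde S)-M(\tl,S^0)$. Let $P$ be the projection onto the orthogonal complement of the rows of $V$ and $\tilde W$.

\begin{lemma}\label{lem:pert}
It is likely that for every such $\tilde W$ and $(H,\tl)$, there is a projection $Q$ in $\R^k$ with $\rank(I_k-Q)\le k/16$ and $\|QDP\|_F^2\le Ckd/\Lambda$.
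\end{lemma}
\begin{proof}
Fix $\tilde W$ and $\tl$, and condition on $(I_d-P)x_i$ for all $i$. This determines $\tilde S$, $S^0$ and
\[
\Omega=\sum_i\tl_i^2(\tilde s_i-s_i^0)(\tilde s_i-s_i^0)^\top,
\]
while the vectors $Px_i$ remain independent $\mathsf N(0,P)$. Let $Q$ project onto the eigenspaces of $\Omega$ with eigenvalue at most $64/\Lambda^2$. Then $QDP$ has the conditional law of $(Q\Omega Q)^{1/2}G'P$, where $G'$ is a $k\times d$ standard Gaussian matrix. By \ref{F1},
\[
\|QDP\|_F\le\frac8\Lambda\big(\sqrt{kd}+\sqrt{10\Lambda kd}\big)
\]
except with probability $e^{-5\Lambda kd}$. There are at most $e^{4\Lambda kd}$ choices, so a union bound applies. On the event of Lemma~\ref{lem:flips} we have $\tr\Omega\le4k/\Lambda^2$, and hence at most $k/16$ eigenvalues exceed $64/\Lambda^2$.
\end{proof}

\subsection{Lower bound for the reference gradient}

Let $P_H$ project onto the orthogonal complement of the rows of $V$ and $X_H$. Let $P_H'$ project onto the orthogonal complement of the rows of $V$, $X_H$ and $Z$. Neither projection depends on $W$.

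\begin{lemma}\label{lem:main}
It is likely that the following hold for all $(H,\tl)\in\mathcal P$.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_k(ZP_H)\ge1/2$.
\item There is $J\in\R^{(k/2)\times k}$ with $\|J\|_2\le1/c_0$ such that $G:=JM(\tl,S^0)P_H$ satisfies
\[
\|G\|_F\le2\sqrt{kd},\qquad\tail_{k/4}(GP_H')\ge\sqrt{kd}/8.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim is clear for empty $H$. Otherwise let $\bar X=X_H(I_d-V^\top V)$. Since $ZV^\top=0$, we have $Z(I_d-P_H)=ZX_H^\top(\bar X\bar X^\top)^{-1}\bar X$. The matrix $ZX_H^\top$ is a $k\times|H|$ standard Gaussian matrix, and the rows of $\bar X$ are standard Gaussian in a space of dimension $d-k$. By \eqref{eq:subsets} and \ref{F2} with $t=\sqrt d/10$, it is likely that $\|ZX_H^\top\|_2\le\sqrt d/5$ and $\sigma_{|H|}(\bar X)\ge\sqrt d/2$ for all $H$. Then $\|Z(I_d-P_H)\|_2\le1/2$, which gives (a).

(b) Fix $(H,\tl)$. Condition on $X_H$ and on $Vx_i$ for all $i$. This determines $S^0$, $P_H$ and $P_H'$, while the vectors $P_Hx_i$ for $i\notin H$ are independent $\mathsf N(0,P_H)$. By Lemma~\ref{lem:cov}, we need only consider outcomes in which $\Sigma_{\tl}$ has $k/2$ eigenvalues that are at least $c_0^2$. Rescaling the corresponding eigenvectors gives $J$ with $\|J\|_2\le1/c_0$ and $J\Sigma_{\tl}J^\top=I_{k/2}$. As $\tl$ vanishes on $H$, the $k/2$ rows of $G$ are then independent $\mathsf N(0,P_H)$.

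By \ref{F1}, $\|G\|_F\le2\sqrt{kd}$ except with probability $e^{-kd/2}$. The range of $P_H'$ has dimension at least $0.9d$. So by \ref{F2}, $\sigma_{k/2}(GP'_H)\ge\sqrt d/2$ with probability more than $1/2$. The 1-Lipschitz function $\tail_{k/4}(GP_H')$ therefore has median at least $\sqrt{kd}/4$. By \ref{F1}, it is below $\sqrt{kd}/8$ with probability at most $e^{-kd/128}$. Since $kd\ge\Lambda^4n$, a union bound over $\mathcal P$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:group}}\label{sec:assemble}

Assume the conclusions of Lemmas~\ref{lem:net}--\ref{lem:main}. Given $W,S,H,\lambda$, choose $\tilde W,\tl$ by Lemma~\ref{lem:net}. Then
\begin{equation}\label{eq:decomp}
M(\lambda,S)=M(\tl,S^0)+\big[M(\lambda_H,S)+D(I_d-P)\big]+(I_k-Q)DP+F,
\end{equation}
where $F$ is the sum of $QDP$ and the discretization error, so that $\|F\|_F\le C\sqrt{kd/\Lambda}$. The rows of the bracketed term lie in the span of the rows of $X_H$, $V$ and $\tilde W$. We construct a matrix $Y$, close to $P_H'$, that annihilates this term up to low rank.

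Put $Z_H=ZP_H$ and $E=(\tilde W-U)P_H/\beta$. By \eqref{eq:U},
\[
\tilde WP_H=\beta(Z_H+E),\qquad\|E\|_F\le\varepsilon\sqrt k/\beta=\sqrt k/\Lambda.
\]
By the singular value decomposition, $E=E_1+E_2$ with $\rank(E_1)\le k/16$ and $\|E_2\|_2\le4/\Lambda$. The right inverse $Z_H^+=Z_H^\top(Z_HZ_H^\top)^{-1}$ has norm at most 2 by Lemma~\ref{lem:main}(a). Define
\[
Y=P_H'-Z_H^+(I_k+E_2Z_H^+)^{-1}E_2P_H'.
\]
Then $\|Y-P_H'\|_2\le16/\Lambda$ and $P_HY=Y$. In particular $VY=0$ and $X_HY=0$. Since $Z_HP_H'=0$ and $(Z_H+E_2)Z_H^+=I_k+E_2Z_H^+$, we also have $(Z_H+E_2)Y=0$. Hence $\tilde WY=\beta E_1Y$. It follows that the bracketed term in \eqref{eq:decomp}, multiplied on the right by $Y$, has rank at most $k/16$.

Let $M'$ have rank at most $k/8$. Since $JM(\tl,S^0)Y=GY$, equation \eqref{eq:decomp} gives
\[
J\big(M(\lambda,S)-M'\big)Y=GP_H'+M''+G(Y-P_H')+JFY,
\]
where $\rank(M'')\le k/8+k/16+k/16=k/4$. The last two terms have Frobenius norm at most $C\sqrt{kd/\Lambda}$. By Lemma~\ref{lem:main}(b),
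\[
\frac2{c_0}\|M(\lambda,S)-M'\|_F\ge\frac{\sqrt{kd}}8-C\sqrt{\frac{kd}\Lambda}\ge\frac{\sqrt{kd}}{16}.
\]
This proves the proposition.\qed

\subsection{From one group to the whole network}\label{sec:groups}

\paragraph{Good groups.}
Form $\lfloor m/k\rfloor\ge m/(2k)$ disjoint groups of $k$ neurons. For a given group, let $W_0\in\R^{k\times d}$ have rows $w_j(0)/\omega$, and let $U=(W_0W_0^\top)^{-1/2}W_0$. The matrix $U$ has orthonormal rows and is independent of $X$. Call the group \emph{good} if $\|W_0-U\|_2\le\varepsilon/2$ and the conclusion of Proposition~\ref{prop:group} holds for $U$. The first condition is likely, by \ref{F2} with $t=\varepsilon\sqrt d/4$, because $\sqrt{k/d}\le\varepsilon/4$. So each group is good with probability at least $1-C/n^2$. By Markov's inequality, it is likely that at least three quarters of the groups are good. From now on we assume this and the conclusions of Lemma~\ref{lem:data}.

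\paragraph{Reduction to flat vectors.}
Let $\theta,S,\lambda,I$ be as in the theorem, with $\|\lambda\|_1=1$. Let $M_j$ be the $j$th row of $M(\lambda,S)$. On $\mathcal B$ we have $\|a\|\ge A/2$, so we are done if $\|M_j\|>1$ for all $j$. Otherwise pick $j$ with $\|M_j\|\le1$, and apply Lemma~\ref{lem:data}(b) to $v=(\lambda_is_{ij})_i$. Since $s_{ij}\in[\gamma,1]$, we get $\|\lambda\|\le C\sqrt{\Lambda/d}$. Consequently $\|\lambda_H\|_1\le C/\sqrt\Lambda\le1/4$ for every $H$.

For integers $0\le l\le\Lambda$, let $H_l$ index the $4bl$ largest entries of $\lambda$ in absolute value, and let $\nu_l=\|\lambda_{H_l^c}\|$. We have $|H_l|\le d/\Lambda^2$, so $I\setminus H_l$ carries $\ell_1$ mass at least $1/4$. Hence
\begin{equation}\label{eq:nu}
\nu_l\ge\frac1{4\sqrt{|I|}}.
\end{equation}
In particular $\nu_0/\nu_{\lfloor\Lambda\rfloor}\le C\sqrt{\Lambda n/d}<2^{\lfloor\Lambda\rfloor}$, so some $l\ge1$ satisfies $\nu_l\ge\nu_{l-1}/2$. For this $l$ and every $i\notin H_l$, we have $\lambda_i^2\le\nu_{l-1}^2/(4b)\le\nu_l^2/b$. Thus $\lambda_{H_l^c}/\nu_l$ is flat.

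\paragraph{Summing over groups.}
Call neuron $j$ \emph{displaced} if $\|w_j-w_j(0)\|>\varepsilon\omega/2$ or $|a_j|<|a_j(0)|/2$. The second case arises only when both layers are trained, and then $|a_j(0)|=\omega$. So each displaced neuron contributes at least $\varepsilon^2\omega^2/4$ to $\|\theta-\theta(0)\|^2\le R^2$, and there are at most $4m/\Lambda^2$ of them. Therefore at most a quarter of the groups contain more than $k/8$ displaced neurons. This leaves at least $m/(4k)$ good groups that contain at most $k/8$.

In such a group, apply Proposition~\ref{prop:group} to $\lambda/\nu_l$ and to the matrix whose $j$th row is $u_j$ if $j$ is displaced and $w_j/\omega$ otherwise. For the undisplaced neurons we keep the columns of $S$. Setting the displaced rows of the resulting matrix $M$ to zero is a change of rank at most $k/8$. So the undisplaced neurons of the group satisfy $\sum_j\|M_j\|^2\ge ckd\nu_l^2$. They also satisfy $a_j^2\ge A^2/(4m)$. Summing over groups and using \eqref{eq:nu}, we obtain
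\[
\sum_{j=1}^ma_j^2\|M_j\|^2\ge\frac{A^2}{4m}\cdot\frac m{4k}\cdot ckd\nu_l^2\ge\frac{cA^2d}{|I|}.
\]
This proves Theorem~\ref{thm:gradient}.\qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\paragraph{The smoothed margin.}
Write $q_i=y_if(x_i)$ and $g=-\ell'$. Following \cite{LL20}, define $\Gamma=\ell^{-1}(n\hat L)$, so that $\Gamma\le\min_iq_i$. We use the chain rule for Clarke subdifferentials of definable functions \cite{DDKL20,LL20}. It gives, for almost every $t$,
\[
\frac{d}{dt}\hat L=-\|\dot\theta\|^2,\qquad\dot\theta=\frac1n\sum_ig(q_i)h_i\quad\text{with }h_i\in\partial^\circ q_i(\theta).
\]
The $W$-block of $h_i$ is $y_i\diag(a)s_ix_i^\top$ for some pattern $S$ of $W$, and $\ip{h_i}\theta=pq_i$. Put $\pi_i=g(q_i)/g(\Gamma)$ and $h=\sum_i\pi_ih_i$. Then
\begin{equation}\label{eq:Gamma}
\dot\theta=\frac{g(\Gamma)}nh,\qquad\dot\Gamma=\|h\|\,\|\dot\theta\|,\qquad\sum_i\pi_i\ge1.
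\end{equation}
The last relation is an equality for the exponential loss. For the logistic loss it holds because $g=1-e^{-\ell}$ and $u\mapsto1-e^{-u}$ is subadditive on $[0,\infty)$.

\paragraph{Initialization.}
It is likely that $\|W(0)\|_F\le2\omega\sqrt m$. Given $x_i$, the initial output $f(x_i)$ is a sum of independent symmetric terms, and the $j$th is at most $A|\ip{w_j(0)}{x_i}|/\sqrt m$ in absolute value. It is therefore subgaussian with variance proxy $A^2\omega^2\|x_i\|^2/d$. So it is likely that $\max_i|f(x_i)|\le CA\omega\sqrt{\log n}$ at time zero. For the exponential loss, $\Gamma\ge-\max_i|f(x_i)|-\log n$. For the logistic loss, $\Gamma\ge-\ell(\Gamma)\ge-n(1+\max_i|f(x_i)|)$. In both cases, and for all labelings,
\begin{equation}\label{eq:init}
\Gamma(0)\ge-C\kappa\max\{1,A\omega\}.
\end{equation}

\paragraph{The gradient inside the ball.}
In this appendix let $\rho=(d/n)^{1/2}$ for an arbitrary labeling, and $\rho=(d/n)^{1/3}$ for the halfspace labeling. We claim that it is likely that
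\begin{equation}\label{eq:h}
\|h\|\ge cA\rho\qquad\text{whenever }\theta\in\mathcal B.
\end{equation}
The $W$-block of $h$ is $\diag(a)M(\lambda,S)$, where $\lambda_i=\pi_iy_i$ and $\|\lambda\|_1\ge1$. Assumption~\ref{A2} implies the width condition of Theorem~\ref{thm:gradient}. For an arbitrary labeling, that theorem with $I=[n]$ gives \eqref{eq:h}.

For the halfspace labeling, let $I=\{i:|\ip{w_\star}{x_i}|\le\rho\}$. By \ref{F5}, it is likely that $|I|\le3\rho n=3d/\rho^2$. If $\|\lambda_I\|_1\ge\frac12\|\lambda\|_1$, then Theorem~\ref{thm:gradient} again gives \eqref{eq:h}. If not, then every row of $M(\lambda,S)$ satisfies
\[
\ip{M_j}{w_\star}=\sum_i\pi_is_{ij}|\ip{w_\star}{x_i}|\ge\gamma\rho/2,
\]
and \eqref{eq:h} follows from $\|a\|\ge A/2$.

\paragraph{Leaving the ball.}
The function $\Gamma$ is bounded on $\mathcal B$. By \eqref{eq:Gamma} and \eqref{eq:h}, the derivative $\dot\Gamma=g(\Gamma)\|h\|^2/n$ has a positive lower bound there. So the flow reaches the boundary of $\mathcal B$ at a finite first time $t_1$. Its path up to that time has length at least $R$, which gives $\Gamma(t_1)-\Gamma(0)\ge cA\rho R$. By \ref{A2},
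\[
A\rho R\ge\Lambda^{-7}A\omega\sqrt{md/n}\ge\Lambda\kappa\max\{1,A\omega\}.
\]
Comparing with \eqref{eq:init}, we get $\Gamma(t_1)\ge cA\rho R\ge1$, with a smaller constant $c$. Thus $n\hat L(\theta(t_1))\le\ell(1)<\log2$, and item 1 follows from Theorem~\ref{thm:kkt}. Also, $\|\theta(t_1)\|\le4\omega\sqrt m$. In either mode this gives $\|\theta(t_1)\|^p\le16A\omega\sqrt m$, and so
\[
\Gamma(t_1)/\|\theta(t_1)\|^p\ge c\Lambda^{-7}\rho\ge\Lambda^{-8}\rho.
\]

\paragraph{After leaving the ball.}
We recall the monotonicity argument of \cite{LL20}. For $t\ge t_1$ we have $q_i\ge\Gamma>0$, so $\|h\|\|\theta\|\ge\ip h\theta\ge p\Gamma$. By \eqref{eq:Gamma},
\[
\frac d{dt}\log\Gamma\ge p\frac{\|\dot\theta\|}{\|\theta\|}\ge\frac d{dt}\log\|\theta\|^p.
\]
Hence $\min_iq_i/\|\theta\|^p\ge\Lambda^{-8}\rho$ for all $t\ge t_1$, and the same bound holds in the limit. In either mode $\|a\|\|W\|_F\le\|\theta\|^p$, which gives items 2 and 3. We have used a bounded number of likely events, so the failure probability is at most $C/n^2\le1/n$.\qed

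\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsection{The cost of fitting random signs}

\begin{lemma}\label{lem:signs}
Let $N\le n$, and let $\bar Z\in\R^{N\times d}$ be a fixed matrix with rows $z_i$ and $\|\bar Z\|_2^2\le CN$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Say that a network of any width \emph{fits} $\xi$ if $\|a\|\le1$ and $\xi_if(z_i)\ge1/2$ for all $i$.
\begin{enumerate}[label=(\alph*)]
\item It is likely that every network that fits $\xi$ has $\|W\|_F^2\ge cN/d$.
\item Suppose that $\zeta:=N/(d\Lambda^2)\ge1$, and fix $1\le B\le\min\{\sqrt d,e^\Lambda\}$. It is likely that every network that fits $\xi$ and has $\|W\|_F\le B$ satisfies $\tail_{\lfloor\zeta\rfloor}(W)^2>\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the contraction inequality \cite{MRT18}: applying a 1-Lipschitz function to each coordinate of a set $\mathcal D\subseteq\R^N$ does not increase $\E\sup_{v\in\mathcal D}\ip\xi v$.

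(a) Let $\Psi=\sup_{\|w\|\le1}|\sum_i\xi_i\phi(\ip w{z_i})|$. By contraction, $\E\Psi\le2\|\bar Z\|_F\le C\sqrt{Nd}$. The function $\Psi$ is convex and $C\sqrt N$-Lipschitz in $\xi$. By \ref{F3}, it is likely that $\Psi\le C\sqrt{Nd}$. A network that fits $\xi$ satisfies $N/2\le\Psi\sum_j|a_j|\|w_j\|\le\Psi\|W\|_F$, which gives (a).

(b) Write $\mathbf f(a,W)=(f(z_i))_{i\le N}$. We first cover the networks of low rank, and then bound the effect of a small perturbation.

\emph{Networks of low rank.} Let $\|a\|\le1$, $\|W'\|_F\le B$ and $\rank(W')\le\zeta$. Then $\mathbf f(a,W')/B$ lies in the convex hull of the vectors $\pm\phi(\bar Zw)$, where $w$ ranges over the unit ball of the row space of $W'$. These vectors have norm at most $C\sqrt N$. By Maurey's sampling argument \cite{Ver18}, some average of $q$ of them is within $C\sqrt{N/q}$ of $\mathbf f(a,W')/B$. So for a suitable $q\le CB^2\le Cd$, depending only on $B$, the vector $\mathbf f(a,W')$ is within $\sqrt N/16$ of a vector
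\[
\frac Bq\sum_{l=1}^q\pm\phi(\bar Z\hat w_l).
\]
The matrix with rows $\hat w_l$ is the product of a $q\times\lfloor\zeta\rfloor$ matrix of Frobenius norm at most $\sqrt q$ and a $\lfloor\zeta\rfloor\times d$ matrix of spectral norm at most 1. Round both factors to nets of relative precision $c/B$. This moves the matrix by at most $2c\sqrt q/B$ in Frobenius norm, and so it moves the displayed vector by at most $\sqrt N/16$ if $c$ is small. By \ref{F4}, there is thus a fixed set $\mathcal C$ that contains a point within $\sqrt N/8$ of every such $\mathbf f(a,W')$, and
\[
\log|\mathcal C|\le q+\zeta(q+d)\log(CB)\le CN/\Lambda.
\]

\emph{Perturbations.} Let $\mathcal D$ be the set of vectors $\mathbf f(a,W'+E)-\mathbf f(a,W')$ with $\|a\|\le1$, $\|E\|_F^2\le\zeta$ and $W'$ arbitrary. We have $\phi(\ip{w+e}z)-\phi(\ip wz)=\int_0^1\phi'(\ip{w+te}z)\ip ez\,dt$. Therefore
\[
\sup_{v\in\mathcal D}\ip\xi v\le\sqrt\zeta\,\max_{w\in\R^d}\Big\|\sum_i\xi_i\phi'(\ip w{z_i})z_i\Big\|.
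\]
By Sauer's lemma, $(\phi'(\ip w{z_i}))_i$ takes at most $(eN/d)^d\le e^{\Lambda d}$ values. For each value, the inner product of the sum with a fixed unit vector is subgaussian with variance proxy $CN$. Using a $1/2$-net of the sphere, we get
\[
\E\sup_{v\in\mathcal D}\ip\xi v\le C\sqrt{\zeta N\Lambda d}=CN/\sqrt\Lambda.
\]

\emph{Combining the two.} Let $\psi(t)=\max\{-1,\min\{1,2t\}\}$. For $u\in\mathcal C$, let $\Phi_u=\sup_{v\in\mathcal D}\sum_i\xi_i\psi(u_i+v_i)$. By contraction, $\E\Phi_u\le CN/\sqrt\Lambda\le N/4$. Changing one sign changes $\Phi_u$ by at most 2, so the bounded differences inequality \cite{BLM13} gives $\Pr(\Phi_u>N/2)\le e^{-N/32}$. It is therefore likely that $\Phi_u\le N/2$ for all $u\in\mathcal C$.

On this event, suppose that a network with $\|W\|_F\le B$ fits $\xi$ and has $\tail_{\lfloor\zeta\rfloor}(W)^2\le\zeta$. Let $W'$ be a best approximation of $W$ of rank at most $\lfloor\zeta\rfloor$, and let $u\in\mathcal C$ be within $\sqrt N/8$ of $\mathbf f(a,W')$. Then
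\[
N=\sum_i\xi_i\psi(f(z_i))\le\Phi_u+2\|\mathbf f(a,W')-u\|_1\le N/2+N/4,
\]
which is a contradiction.
\end{proof}

\subsection{Completing the proof}

Rescale each network of positive margin so that $\|a\|=1$ and $\min_iy_if(x_i)=1$. Then $\|W\|_F=1/\mu$. Let $B=2\Lambda^8/\rho$, which is at most $\min\{\sqrt d,e^\Lambda\}$ by \ref{A1}. We prove item 1 for all rescaled networks with $\|W\|_F\le B$. The extra factor 2 will be used for item 2. Item 1 is trivial if $r=0$. If $r\ge1$, it suffices to show that
\begin{equation}\label{eq:tailgoal}
\tail_r(W)^2\ge\rho^{-2}\Lambda^{-11},
\end{equation}
because the right-hand side is at least $\Lambda^{-28}B^2$.

\paragraph{Noisy labels.}
We can generate $y_i$ by tossing a fair coin with probability $2\eta$, independently of $x_i$, and drawing from a suitable conditional law otherwise. It is likely that the number $N$ of tossed labels is at least $\eta n$. By Lemma~\ref{lem:data}(a), the corresponding inputs satisfy the hypothesis of Lemma~\ref{lem:signs}. Part (a) of that lemma gives $\|W\|_F^2\ge c\rho^{-2}$, that is, $\mu^*\le C\rho$. Also $\zeta\ge\rho^{-2}\Lambda^{-11}$, so part (b) gives \eqref{eq:tailgoal} when $r\ge1$.

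\paragraph{Halfspace labels.}
Write $x_i=t_iw_\star+z_i$ with $z_i\perp w_\star$. Fix $\tau\in[d/n,1]$, and let $I_\tau=\{i:|t_i|\le\tau\}$ and $N=|I_\tau|$. By \ref{F5} and \ref{F2}, it is likely that $N\ge\tau n/5$ and that the vectors $z_i$, $i\in I_\tau$, satisfy the hypothesis of Lemma~\ref{lem:signs}. Given all $|t_i|$ and $z_i$, the labels are independent uniform signs. Moreover,
\[
|f(x_i)-f(z_i)|\le\tau\|Ww_\star\|\qquad\text{for }i\in I_\tau.
\]
So every rescaled network with $\|Ww_\star\|\le1/(2\tau)$ fits these signs at the points $z_i$. We use three values of $\tau$, recalling that $n/d=\rho^{-3}$.

First take $\tau=\rho$. Either $\|W\|_F>1/(2\rho)$, or Lemma~\ref{lem:signs}(a) gives $\|W\|_F^2\ge c\rho^{-2}$. Hence $\mu^*\le C\rho$.

Next suppose that $r\ge1$, and take $\tau=1/(2B)$. Then $\zeta\ge\rho^{-2}/(20\Lambda^{10})\ge\rho^{-2}\Lambda^{-11}\ge1$. Lemma~\ref{lem:signs}(b) gives \eqref{eq:tailgoal}.

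Finally suppose that $\rho\le\Lambda^{-17}$, and take $\tau=\Lambda^{17}\rho$. If $\|Ww_\star\|\le1/(2\tau)$, then Lemma~\ref{lem:signs}(a) gives $\|W\|_F^2\ge c\Lambda^{17}\rho^{-2}>B^2$. So every rescaled network with $\|W\|_F\le B$ has $\|W\|_2>1/(2\tau)$. Its stable rank is at most $4\tau^2B^2\le\Lambda^{51}$, which is item 4.

\paragraph{The decision boundary.}
In either model, let $\mu(a,W)\ge\Lambda^{-8}\rho$. After rescaling, $f$ is $(B/2)$-Lipschitz. Suppose that $\sign f(x)=\sign\ip zx$ for all $x$, where $\|z\|=1$. By continuity $f$ vanishes on $z^\perp$. Hence $y_i\ip z{x_i}\ge2/B$ for all $i$. Consider the network with $a=(1,-1)$ and rows $z,-z$. It computes $(1+\gamma)\ip zx$, so its normalized margin is at least $1/B$. Its rank is one, which contradicts \eqref{eq:tailgoal} when $r\ge1$. This proves item 2.

\paragraph{The test error.}
By contraction, the class of networks with $\|a\|\le1$ and $\|W\|_F\le B$ has expected Rademacher complexity $\mathfrak R_n\le2B\sqrt{d/n}$. The margin bound \cite{MRT18} states that, with probability at least $1-e^{-2nt^2}$, every member of a class with $\min_iy_if(x_i)\ge1$ has test error at most $2\mathfrak R_n+t$. Take $t=\sqrt{d/n}$. For halfspace labels the error is then at most $5B\sqrt{d/n}\le\Lambda^9(d/n)^{1/6}$, which is item 3. A union bound over the finitely many likely events completes the proof.\qed

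\end{document}
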